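\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Th}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The price of a vanishing smoothing radius\\ in nonsmooth stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the cost of finding a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function with initial gap $\Delta$ when the radius $\delta$, which plays the role of a smoothing parameter, is driven to zero. The best known bound is $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ stochastic gradients, and it has been shown to be optimal only when $\delta$ is not too small. For all sufficiently small $\epsilon/L$ and $L\delta/\Delta$, with no relation between the two, the dimension-free complexity of randomized algorithms using stochastic gradients of second moment at most $L^2$ is proved to be
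\[
\Theta\Big(\frac{\Delta L^2}{\delta\epsilon^3}\Big)\,
\exp\Big(-\Theta\Big(\frac{\epsilon}{L}\sqrt{\ln\frac{\Delta}{L\delta}}\Big)\Big).
\]
At fixed accuracy the complexity is therefore $o(1/\delta)$, and also $\delta^{-1+o(1)}$. The upper bound is attained by repeating past displacements at random on every time scale. It also holds, with an additional factor $n$, for a two-point stochastic blackbox in dimension $n$. With exact evaluations in large mini-batches, the same dependence on $\delta$ remains necessary for the number of iterations in high dimension.
\end{abstract}

\textbf{Mathematics Subject Classification:} 90C15, 90C56, 90C60, 49J52

\section{Introduction}

Consider the stochastic optimization problem
\begin{equation}
\min_{x\in\R^n} f(x), \qquad f(x):=\E_\xi[F(x,\xi)],
\end{equation}
where $f$ is $L$-Lipschitz but may be neither smooth nor convex. Zeroth-order methods replace $f$ by a local average, and the radius of the averaging determines what the computed point says about $f$. The corresponding notion of solution goes back to Goldstein \cite{gold}. Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at the points within distance $\delta$ of $x$, and let
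\[
\mu_\delta(x):=\min\{\|g\|: g\in\partial_\delta f(x)\}.
\]
The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\mu_\delta(x)\le\epsilon$. Throughout, norms are Euclidean, $\Delta$ bounds the initial gap $f(x^0)-\inf f$, and
\[
D:=\frac{\Delta}{L\delta}.
\]

\subsection{Related work}

Zhang et al.\ \cite{zhang} showed that $(\delta,\epsilon)$-stationary points can be found at a cost independent of the dimension. Cutkosky, Mehta and Orabona \cite{cmo} obtained the bound $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ with stochastic gradients. For a stochastic blackbox, Lin, Zheng and Jordan \cite{lin} related smoothing to Goldstein stationarity, and Kornowski and Shamir \cite{ks} reached $O(n\Delta L^2\delta^{-1}\epsilon^{-3})$ evaluations.

These rates are usually called optimal, but the lower bounds restrict the radius. The stochastic bound of \cite{cmo} requires $D=O(L/\epsilon)$. So does the bound of Kornowski \cite{korn} for zero-respecting methods with exact gradients. For blackboxes, Xia and Yuan \cite{xia} match \cite{ks} in the same range, and up to any fixed power of $L/\epsilon$ with constants depending on the power. When $\epsilon/L$ is fixed and $D\to\infty$, their bound grows like $\ln D$. They ask whether linear growth in $\Delta$ becomes optimal above some dimension. At fixed accuracy, these results leave the whole interval between $\ln D$ and $D$ open.

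\subsection{Motivation}

This is the regime of the sequential stochastic optimization (SSO) method of Audet, Bigeon, Couderc and Kokkolaras \cite{sso}. SSO solves smoothed subproblems whose parameter tends to zero, and passes the iterate and the momentum from each subproblem to the next. The rationale is that consecutive subproblems are close, so that earlier work should make later work cheap. In \cite{sso}, a single subproblem is analyzed under Lipschitz continuity, while the whole sequence is analyzed under smoothness and local convexity.

The question addressed here is how much the reuse of earlier work can save under Lipschitz continuity alone. There is a geometric reason to expect a saving. If $f$ decreases at rate $\epsilon$ along a path, every chord of the path is at least $\epsilon/L$ times as long as its arc. Such a path is nearly straight at most scales, so its past predicts its future. The smaller $\delta$ is, the more scales there are and the better the prediction becomes.

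\subsection{Contributions}

\begin{itemize}
\item A random pattern move (RPM) algorithm is introduced. For $\epsilon\le L$ and $D\ge1$, it improves the bounds of \cite{cmo} and \cite{ks}, in expected cost, by the factor $\exp(-\frac{\epsilon}{8L}\sqrt{\ln D})$ (Theorem~\ref{th-upper}). Linear growth in $1/\delta$ or in $\Delta$ is thus not asymptotically optimal in any dimension, which answers the question of \cite{xia} negatively.

\item A lower bound of the same form is proved for all randomized algorithms using stochastic gradients. It holds when $\epsilon/L$ and $1/D$ are below absolute constants and the dimension is at least a polynomial in $\Delta/(\delta\epsilon)$ (Theorem~\ref{th-lower}(i)). Together, the two bounds determine the dimension-free complexity up to absolute constants in the prefactor and in the exponent (Corollary~\ref{cor-main}).

\item Under conditions of the same kind, this dependence on $\delta$ is shown to be necessary for the number of iterations, even with exact values and gradients and large mini-batches (Theorem~\ref{th-lower}(ii)). In high dimension, no schedule of smoothing parameters and no warm start lowers the exponent of $1/\delta$ in the iteration count.
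\end{itemize}

Section~\ref{sec-est} states the assumptions and Section~\ref{sec-alg} describes the algorithm. The upper and lower bounds are proved in Sections~\ref{sec-upper} and~\ref{sec-lower}. Section~\ref{sec-end} discusses their limits.

\section{Gradient estimators}\label{sec-est}

\begin{assumption}\label{a1}
The function $f$ is $L$-Lipschitz on $\R^n$ and $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
One of the following oracles is available, with independent samples $\xi$.
\begin{enumerate}
\item[a.] A blackbox $F$ with $\E F(x,\xi)=f(x)$, which may be evaluated at two points with the same sample. The function $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz and $\E L(\xi)^2\le L^2$.
\item[b.] A stochastic gradient $G$ with $\E\|G(x,\xi)\|^2\le L^2$, and $\E G(x,\xi)=\nabla f(x)$ wherever $f$ is differentiable.
\end{enumerate}
\end{assumption}

Assumption~\ref{a2}.a includes the setting of \cite{sso}. Let $b$ be uniform on the unit ball, let $u$ be uniform on the unit sphere, and set $f^\beta(x):=\E f(x+\beta b)$. The following facts are known \cite{lin,ks,shamir}.

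\begin{Lem}\label{lem-est}
Under Assumptions~\ref{a1} and~\ref{a2}, the function $f^\beta$ is continuously differentiable and $L$-Lipschitz, $\inf f\le f^\beta\le f+L\beta$, and $\nabla f^\beta(x)\in\partial_\beta f(x)$. The estimators
\[
\frac{n}{2\beta}\big(F(x+\beta u,\xi)-F(x-\beta u,\xi)\big)u \quad\text{(case a)},\qquad G(x+\beta b,\xi)\quad\text{(case b)}
\]
have mean $\nabla f^\beta(x)$ and second moment at most $\sigma^2$, where $\sigma^2=2nL^2$ in case a and $\sigma^2=L^2$ in case b.
\end{Lem}

\begin{proof}
Rademacher's theorem and the divergence theorem give
\[
\nabla f^\beta(x)=\E\nabla f(x+\beta b)=\tfrac n\beta\,\E[f(x+\beta u)u].
\]
Only the second moment in case a remains to be checked. The function $u\mapsto (F(x+\beta u,\xi)-F(x-\beta u,\xi))/(2\beta)$ is odd and $L(\xi)$-Lipschitz. For $n\ge2$, the Poincar\'e inequality on the sphere bounds its second moment by $L(\xi)^2/(n-1)$, and $n^2/(n-1)\le2n$. For $n=1$ it is bounded by $L(\xi)$.
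\end{proof}

\section{A random pattern move (RPM) algorithm}\label{sec-alg}

The method has an inner step, which moves by at most $\beta$, and an outer recursion, which avoids computing most of the inner steps.

\subsection{The local step}

Algorithm~\ref{alg1} is the online learning scheme of \cite{cmo} with the base point held fixed. It uses the random interpolation of \cite{zhang}.

\begin{algorithm}[ht]
\caption{Local step $A(x)$}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$, $\beta$, $q$. Set $v^1=0$.
\For{$k=1,\dots,q$}
\State Draw $s^k$ uniformly in $[0,1]$ and an estimate $g^k$ of $\nabla f^\beta(x-s^k\beta v^k)$ from Lemma~\ref{lem-est}.
\State Let $v^{k+1}$ be the projection of $v^k+g^k/(\sigma\sqrt q)$ onto the unit ball.
\EndFor
\State Return $x-\beta v^k$, with $k$ uniform in $\{1,\dots,q\}$.
\end{algorithmic}
\end{algorithm}

\subsection{The RPM algorithm}

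A run of $2^{j+1}$ local steps consists of two runs of $2^j$ steps. With a small probability, Algorithm~\ref{alg2} skips the second run and repeats the displacement of the first. The point $2y-x$ is the pattern move of Hooke and Jeeves \cite{hj}. Here it is used on every time scale and is accepted without any evaluation. All calls use fresh randomness.

\begin{algorithm}[ht]
\caption{Random pattern move (RPM) algorithm}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, a local step $A$, a depth $J$, a probability $p$.
\State Set $A_0=A$ and define $A_{j+1}(x)$ recursively:
\State \qquad compute $y=A_j(x)$;
\State \qquad with probability $p$ return $2y-x$, and otherwise return $A_j(y)$.
\State Set $x=x^0$.
\For{$j=J-1,\dots,0$}
\State With probability $1/2$, replace $x$ by $A_j(x)$.
\EndFor
\State Return $\hat x=x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec-upper}

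The two algorithms are analyzed separately and then combined.

\subsection{Descent of the local step}

\begin{Lem}\label{lem-local}
Under Assumptions~\ref{a1} and~\ref{a2} and with $\beta=\delta/2$, Algorithm~\ref{alg1} satisfies $\|A(x)-x\|\le\beta$ and
\[
\E[f^\beta(x)-f^\beta(A(x))]\ge\beta\big(\mu_\delta(x)-2\sigma/\sqrt q\big).
\]
\end{Lem}

\begin{proof}
By integration along segments, the left side equals $\frac\beta q\E\sum_k\ip{g^k}{v^k}$. Let $\eta=1/(\sigma\sqrt q)$. For $\|v\|\le1$, summing the inequalities $\|v^{k+1}-v\|^2\le\|v^k+\eta g^k-v\|^2$ gives
\[
\sum_k\ip{g^k}{v-v^k}\le\frac1{2\eta}+\frac\eta2\sum_k\|g^k\|^2 .
\]
Maximizing over $v$ and taking expectations yields $\E\sum_k\ip{g^k}{v^k}\ge\E\|\sum_kg^k\|-\sigma\sqrt q$. The gradients estimated by the $g^k$ lie in the convex set $\partial_\delta f(x)$, and the errors are martingale differences. Hence $\E\|\sum_kg^k\|\ge q\mu_\delta(x)-\sigma\sqrt q$.
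\end{proof}

\subsection{Effect of the pattern moves}

The next proposition applies to any local step. Its proof charges the error of a pattern move to the bending of the path. The summability of squared bending over scales is a classical principle, found in the work of Jones \cite{jones} and in the theory of Markov convexity \cite{lnp}.

\begin{Prop}\label{prop-rpm}
Let $\varphi$ be $L$-Lipschitz with $\varphi(x^0)-\inf\varphi\le\Delta'$. Let $A$ be a random map with $\|A(x)-x\|\le r$, and set $\Gamma(x):=\E[\varphi(x)-\varphi(A(x))]/r$. If $J\ge1$, $0<\epsilon\le L$ and $p=\epsilon/(4L\sqrt J)$, then Algorithm~\ref{alg2} satisfies
\[
\E\,\Gamma(\hat x)\le\frac{\Delta'}{2^Jr}+\frac\epsilon2,
\]
and its expected number of calls to $A$ is at most $2^J\exp(-\epsilon\sqrt J/(8L))$.
\end{Prop}

\begin{proof}
Let $r_j=2^jr$ and $\kappa=\epsilon/4$. By induction, $\|A_j(x)-x\|\le r_j$. Define
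\[
V_j(x):=\E\left[\frac{\varphi(x)-\varphi(A_j(x))}{r_j}-\kappa\frac{\|A_j(x)-x\|^2}{r_j^2}\right].
\]
To analyze $A_{j+1}(x)$, draw both $y=A_j(x)$ and $y'=A_j(y)$, independently of the decision to skip. The vectors $a=(y-x)/r_j$ and $a'=(y'-y)/r_j$ have norm at most $1$. Put $\theta=\|a-a'\|$.

Since $\|(2y-x)-y'\|=r_j\theta$, averaging over the decision gives a decrease of $\varphi$ of at least $\varphi(x)-\varphi(y')-pLr_j\theta$. The average squared displacement, divided by $r_{j+1}^2$, is
\[
p\|a\|^2+(1-p)\Big\|\frac{a+a'}2\Big\|^2
\le\Big\|\frac{a+a'}2\Big\|^2+p\theta
=\frac{\|a\|^2+\|a'\|^2}2-\frac{\theta^2}4+p\theta .
\]
Using $L/2+\kappa\le L$, it follows that
\[
V_{j+1}(x)-\frac{V_j(x)+\E V_j(y)}2\ \ge\ \E\Big[\frac{\kappa\theta^2}4-pL\theta\Big]\ \ge\ -\frac{p^2L^2}\kappa=-\frac\kappa J .
\]
The average on the left corresponds to one pass of the loop in Algorithm~\ref{alg2}. After $J$ passes,
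\[
\frac{\Delta'}{r_J}\ge V_J(x^0)\ge\E V_0(\hat x)-\kappa\ge\E\,\Gamma(\hat x)-2\kappa .
\]
Finally, $A_j$ makes $(2-p)^j$ calls in expectation. As $p\le1/4$, the total is $\frac12\sum_{j<J}(2-p)^j\le(2-p)^J\le2^Je^{-pJ/2}$.
\end{proof}

\subsection{Convergence in expectation of the RPM algorithm}

\begin{Th}\label{th-upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $0<\epsilon\le L$ and $D\ge1$. Set
\[
\beta=\frac\delta2,\qquad q=\Big\lceil\frac{64\sigma^2}{\epsilon^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{16\Delta}{\delta\epsilon}\Big\rceil,\qquad p=\frac{\epsilon}{4L\sqrt J}.
\]
Then Algorithm~\ref{alg2}, with Algorithm~\ref{alg1} as local step, satisfies $\E\mu_\delta(\hat x)\le\epsilon$. Its expected number of gradient estimates is at most
\[
2080\,\frac{\Delta\sigma^2}{\delta\epsilon^3}\exp\Big(-\frac{\epsilon}{8L}\sqrt{\ln D}\Big),
\]
where $\sigma^2=2nL^2$ for a blackbox and $\sigma^2=L^2$ for stochastic gradients.
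\end{Th}

\begin{proof}
Apply Proposition~\ref{prop-rpm} with $\varphi=f^\beta$, $r=\beta$ and $\Delta'=2\Delta$. Then $\Delta'/(2^Jr)\le\epsilon/4$, and Lemma~\ref{lem-local} gives $\mu_\delta\le\Gamma+\epsilon/4$. For the cost, use $q\le65\sigma^2/\epsilon^2$, $2^J\le32\Delta/(\delta\epsilon)$ and $J\ge\ln D$.
\end{proof}

The same saving is available for the Gaussian subproblems of \cite{sso}.

\begin{Cor}\label{cor-gauss}
Under Assumption~\ref{a2}.a, let $\varphi(x)=\E f(x+\beta u)$ with $u\sim\mathcal N(0,I)$. Suppose that $\varphi(x^0)-\inf\varphi\le\Delta$, $\Delta\ge L\beta$ and $0<\epsilon\le L$. A point with $\E\|\nabla\varphi(\hat x)\|\le\epsilon$ can be computed with an expected number of evaluations
\[
O\Big(\frac{n\Delta L^3}{\beta\epsilon^4}\Big)\exp\Big(-\frac\epsilon{8L}\sqrt{\ln\frac{\Delta}{L\beta}}\Big).
\]
\end{Cor}

\begin{proof}
The identity $\nabla\varphi(x)=\E[f(x+\beta u)u]/\beta$ shows that $\nabla\varphi$ is $L/\beta$-Lipschitz. The estimator $(F(x+\beta u,\xi)-F(x-\beta u,\xi))u/(2\beta)$ is unbiased. Its second moment is $O(nL^2)$ by Gaussian concentration and the Cauchy--Schwarz inequality. The mean $\tilde g$ of $O(nL^2/\epsilon^2)$ copies thus satisfies $\E\|\tilde g-\nabla\varphi(x)\|\le\epsilon/16$.

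Take $A(x)=x-r\tilde g/\|\tilde g\|$, with $r=\epsilon\beta/(4L)$ and $0/0=0$. Then $\Gamma(x)\ge\|\nabla\varphi(x)\|-\epsilon/8-Lr/(2\beta)=\|\nabla\varphi(x)\|-\epsilon/4$. Apply Proposition~\ref{prop-rpm} with $J=\lceil\log_2(4\Delta/(r\epsilon))\rceil$.
\end{proof}

\section{Optimality of the rate}\label{sec-lower}

The hard instance is a chain whose coordinates can only be discovered one at a time, as in \cite{carmon,arjevani}. Those chains are sums over their links, so their Lipschitz constant grows with their length. This is what limits $D$. Here the links are combined by a function $\Phi$ whose Lipschitz constant is absolute. Table~\ref{tab-flow} shows the order of the argument.

\begin{table}[ht]
\centering\small
\caption{Workflow of the lower bound.}\label{tab-flow}
\begin{tabular}{|l|l|l|}
\hline
Object & Property & Result\\\hline
$\Psi$ and its envelope $\Phi$ & approximate linearity & Lemma~\ref{lem-lin}\\
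$\Phi$ & nearby gradients share a direction & Proposition~\ref{prop-dir}\\
chain $\chi$ & no stationary point before the last coordinate & Lemma~\ref{lem-chain}\\
embedded function $f$ & the same, on all of $\R^n$ & Lemma~\ref{lem-embed}\\
oracle & coordinates are discovered slowly & Lemma~\ref{lem-hide}\\\hline
\end{tabular}
\end{table}

Fix integers $T,K\ge1$ and set
\[
m=1+\frac{\sqrt{\ln T}}K,\qquad B=5Te^m,\qquad\Lambda=1000 .
\]
Inequalities, minima and positive parts of vectors are taken coordinatewise.

\subsection{A function of the tail norms}

For $Y\in\R^T$, let $Y_{\ge t}$ be $Y$ with its first $t-1$ coordinates set to zero. Let $h_t(Y)=\|Y_{\ge t}\|$ and $h_{T+1}=0$. For weights $w\in\R^T_+$, write $W_t=w_1+\dots+w_t$ and $\pi_t=5e^{m-W_t}$. Define
\begin{align}
\Psi(Y)&:=\min_{w\ge0,\ W_T\le m}\ \sum_{t=1}^T\big(w_th_t(Y)+\pi_t\big),\label{def-psi}\\
\Phi(X)&:=\min_{Y\in\R^T}\ \Psi(Y)+\Lambda\|X-Y\|.\label{def-phi}
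\end{align}
Then $0\le\Phi\le\Psi\le B$, the function $\Psi$ is nondecreasing in each $|Y_i|$, and $\Phi$ is $\Lambda$-Lipschitz.

The idea is as follows. Tails of very different norms are nearly orthogonal, and only $O(\ln B)$ scales matter. A total weight $m$ spread over these scales leaves a gradient of norm at least of order $m/\sqrt{\ln B}$, at the price of a factor $e^m$ in the gap. The envelope~\eqref{def-phi} replaces the Lipschitz constant $m$ of $\Psi$ by $\Lambda$. The main task is to show that it creates no stationary point.

Let $X\ge0$, let $Y$ be a minimizer in~\eqref{def-phi}, let $w$ be a minimizer in~\eqref{def-psi} for $Y$, and put $\rho=\|X-Y\|$. Clipping the coordinates of $Y$ shows that $0\le Y\le X$. The point $Y$ also minimizes the convex function $\sum_tw_th_t+\Lambda\|X-\cdot\|$. Hence there is a subgradient $g$ of $\sum_tw_th_t$ at $Y$ with
\begin{equation}\label{eq-g}
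\|g\|\le\Lambda,\qquad\rho g=\Lambda(X-Y),\qquad g_i=Y_i\sum_{t\le i}\frac{w_t}{h_t(Y)}\quad\text{if }h_i(Y)>0 .
\end{equation}
When $\rho=0$, set $g_i=0$ whenever $h_i(Y)=0$, which preserves these properties. Any such $(X,Y,w,g)$ is called a \emph{configuration}. It satisfies
\begin{equation}\label{eq-g2}
g\ge0,\qquad g_i=0\ \text{ if }X_i=0,\qquad\ip gX=\sum_tw_th_t(Y)+\Lambda\rho\le B .
\end{equation}

The essential feature of the next lemma is that the constant $16$ depends on neither $m$ nor $T$. It reflects the approximate additivity of entropy, a phenomenon used in another context by Kalton and Peck \cite{kp}.

\begin{Lem}\label{lem-lin}
For every configuration and every $Z$ with $0\le Z\le Y$,
\[
\tfrac12\ip g{Y-Z}\le\Psi(Y)-\Psi(Z)\le\ip g{Y-Z}+16\|Y-Z\| .
\]
\end{Lem}

\begin{proof}
Write $h_t=h_t(Y)$ and $h'_t=h_t(Z)$, and assume that $\eta:=\|Y-Z\|>0$. Using the weights $w$ for $Z$ gives $\Psi(Y)-\Psi(Z)\ge\sum_tw_t(h_t-h'_t)$. When $h_t>0$,
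\[
h_t-h'_t=\frac{\sum_{i\ge t}(Y_i^2-Z_i^2)}{h_t+h'_t}\ge\frac{\sum_{i\ge t}Y_i(Y_i-Z_i)}{2h_t}.
\]
With~\eqref{eq-g}, this proves the first inequality.

For the second, let $d_t=h_t-h_{t+1}$ and $d'_t=h'_t-h'_{t+1}$. The objective in~\eqref{def-psi} equals $\sum_t(W_td_t+\pi_t)$, where $W_t=\ln(5e^m/\pi_t)$. In the variable $\pi$, the feasible set is the convex set $5e^m\ge\pi_1\ge\dots\ge\pi_T\ge5$. Let $\pi'$ be optimal for $Z$ and let $\theta_t=\pi'_t/\pi_t$. First-order optimality of $\pi$ reads $\sum_t(\pi'_t-\pi_t)\ge\sum_td_t(\theta_t-1)$. Therefore
\begin{align*}
\Psi(Z)=\sum_t\big((W_t-\ln\theta_t)d'_t+\pi'_t\big)
&\ge\sum_t(W_td'_t+\pi_t)-\sum_t\big(d'_t\ln\theta_t-d_t(\theta_t-1)\big)\\
&\ge\Psi(Y)-\sum_tw_t(h_t-h'_t)-\sum_tk_t ,
\end{align*}
where $k_t=d'_t\ln(d'_t/d_t)-d'_t+d_t$ comes from maximizing over $\theta_t$. Here $0\ln0=0$. Indices with $Y_t=0$ have $d_t=d'_t=0$ and are omitted. The subgradient inequality gives $\sum_tw_t(h_t-h'_t)\le\ip g{Y-Z}$, so it remains to show that $\sum_tk_t\le16\eta$.

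Let $H_t=h_t+h_{t+1}$ and $H'_t=h'_t+h'_{t+1}$. Then $d_tH_t=Y_t^2$, $d'_tH'_t=Z_t^2$ and $H'_t\le H_t\le H'_t+2\eta$.

The indices with $h'_t\le\eta$ form a final segment, on which $\sum d_t\le2\eta$. When $d'_t>0$, we have $d'_t/d_t\le1+2\eta/h'_t$. These indices thus contribute at most
\[
2\eta+\int_0^\eta\ln(1+2\eta/s)\,ds=(2+3\ln3-2\ln2)\eta\le4\eta .
\]

For the indices with $h'_t>\eta$, put $a=Z_t^2/Y_t^2\le1$ and $b=H_t/H'_t\ge1$, so that $d'_t=abd_t$. From $\ln x\le x-1$,
\[
k_t\le d_t(1-ab)^2\le d_t(1-a)^2+d_ta^2(b-1)^2\le\frac{4(Y_t-Z_t)^2}\eta+\frac{4\eta^2d'_t}{(h'_t)^2}.
\]
These indices contribute at most $4\eta+4\eta^2\int_0^\infty\max(s,\eta)^{-2}ds=12\eta$.
\end{proof}

\subsection{A common direction for nearby gradients}

\begin{Prop}\label{prop-dir}
Let $\bar X\ge0$ satisfy $1\le h_{t_0}(\bar X)\le4$ for some $t_0$, and let $I=\{i:\bar X_i\ge3\}$. There are $v,v'\ge0$, with $\|v\|\le1$, $\|v'\|\le2$ and $v$ supported on $I$, such that every configuration with $\|X-\bar X\|\le r:=1/2000$ satisfies
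\[
\ip gv\ge\frac1{18K}\qquad\text{or}\qquad\ip g{v'}\ge\frac1{14}.
\]
\end{Prop}

\begin{proof}
Only configurations with $\|X-\bar X\|\le r$ are considered. Their pairs $(X,Y)$ form a compact set, so $\rho$ attains a maximum $\rho_*$. Write $\bar h_t=h_t(\bar X)$.

\medskip\noindent\emph{Case 1: $\rho_*\le1/20$.}
Then $\|Y-\bar X\|\le1/10$ in every configuration. The derivative in $w_t$ of the objective in~\eqref{def-psi} is $h_t(Y)-\sum_{i\ge t}\pi_i$. It is negative at $t_0$, so $W_T=m$. Call $t$ \emph{active} if $w_t>0$. Removing weight from an active index $t$, or moving it to $s<t$, cannot decrease the objective. Thus
\begin{equation}\label{eq-active}
h_t(Y)\le B,\qquad h_s(Y)-h_t(Y)\ge5(t-s)\quad\text{for }s<t .
\end{equation}
Since $h_{t_0}(Y)<5$, every active $t$ satisfies $t\le t_0$. Hence $1\le\bar h_t\le B+1$ and $0<h_t(Y)\le1.1\bar h_t$. It follows that $g=\sum_{t\text{ active}}w_ty^t$, where $y^t=Y_{\ge t}/h_t(Y)\ge0$.

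Call $t$ \emph{heavy} if $\sum_{i\ge t,\,i\in I}\bar X_i^2\ge\bar h_t^2/2$, and \emph{light} otherwise. Set $v_i=\bar X_i/(3Km\bar h_i)$ if $i\in I$ and $\bar h_i\le B+1$, and $v_i=0$ otherwise. Since $\bar X_i^2=\bar h_i^2-\bar h_{i+1}^2$,
\[
9K^2m^2\|v\|^2\le\int_0^{(B+1)^2}\frac{ds}{\max(s,1)}\le5+2m+2\ln T\le9K^2m^2 .
\]
For a heavy active index,
\[
\ip{y^t}v\ge\frac{\bar h_t^2/2-\bar h_t/10}{3Km\cdot1.1\,\bar h_t^2}\ge\frac1{9Km}.
\]
Let $\tau$ be the largest index that is active in some configuration, and set $v'=\bar X_{\ge\tau}/\bar h_\tau$. Let $t$ be a light active index of any configuration. Applying~\eqref{eq-active} in a configuration where $\tau$ is active gives $5(\tau-t)\le1.1\bar h_t$. Consequently
\[
\bar h_t^2/2\le9(\tau-t)+\bar h_\tau^2\le2\bar h_t+\bar h_\tau^2 .
\]
As $\bar h_\tau\ge1$, this forces $\bar h_t\le5\bar h_\tau$, and so $\ip{y^t}{v'}\ge0.9\bar h_\tau/(1.1\bar h_t)\ge1/7$. In each configuration, either the heavy or the light indices carry weight at least $m/2\ge1/2$. This proves the claim in Case 1.

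\medskip\noindent\emph{Case 2: $\rho_*>1/20$.}
Now $r\le\rho_*/100$. For a configuration, let $P=X-Y$ and $S=\{i:Y_i<8P_i\}$. Call the configuration
\begin{itemize}
\item \emph{short} if $\rho<\rho_*/2$;
\item \emph{fine} if $\rho\ge\rho_*/2$ and $\sum_{i\in S}P_i^2\ge\rho^2/2$;
\item \emph{coarse} otherwise.
\end{itemize}

Consider first a fine configuration and an index $i\in S$. If $j>i$ and $Y_j>0$, then~\eqref{eq-g} gives $Y_i>0$ and $P_j/Y_j\ge P_i/Y_i>1/8$. Hence $X_j\le9P_j$ for all $j\ge i$, and $\bar h_i\le9\rho+r\le10\rho_*$. Let $a^1$ equal $\bar X$ on the final segment $\{i:\bar h_i\le10\rho_*\}$ and zero elsewhere. Then $\|a^1\|\le10\rho_*$. Since $X\ge P$, every fine configuration satisfies
\[
\ip g{a^1}\ge\frac\Lambda\rho\sum_{i\in S}P_i\bar X_i\ge\Lambda(\rho/2-r)\ge240\rho_* .
\]

Next, there is a point $Z\ge0$ with $\|\bar X-Z\|\le10\rho_*$ such that every short or coarse configuration satisfies
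\begin{equation}\label{eq-Z}
\Psi(Y)-\Psi(Z)\ge\Lambda\rho_*/2-2\Lambda r .
\end{equation}
To see this, note that $\Psi(Y)=\Phi(X)-\Lambda\rho$ and $|\Phi(X)-\Phi(\bar X)|\le\Lambda r$ in every configuration. If none is coarse, take for $Z$ the point $Y$ of a configuration with $\rho=\rho_*$. Otherwise, fix a coarse configuration, marked by $\circ$, and take $Z=(Y^\circ-8P^\circ)_+$. Then $\|X^\circ-Z\|\le9\rho_*$. The coordinates outside $S^\circ$ give $\ip{g^\circ}{Y^\circ-Z}\ge4\Lambda\rho^\circ$. The first inequality of Lemma~\ref{lem-lin} yields
\[
\Psi(Z)\le\Phi(X^\circ)-3\Lambda\rho^\circ\le\Phi(X^\circ)-\tfrac32\Lambda\rho_*,
\]
and~\eqref{eq-Z} follows in this situation too.

Let $a^2=(\bar X-Z)_+$, so that $\|a^2\|\le10\rho_*$ and $(Y-Z)_+\le a^2+(X-\bar X)_+$. Monotonicity of $\Psi$ and the second inequality of Lemma~\ref{lem-lin} give
\[
\Psi(Y)-\Psi(Z)\le\Psi(Y)-\Psi(\min(Y,Z))\le\ip g{a^2}+160\rho_*+2\Lambda r .
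\]
With~\eqref{eq-Z}, every short or coarse configuration satisfies $\ip g{a^2}\ge340\rho_*-4000r\ge300\rho_*$. The vectors $v=0$ and $v'=(a^1+a^2)/(10\rho_*)$ therefore have the required properties.
\end{proof}

\subsection{The chain}

Let $N=TK$, and divide the coordinates of $z\in\R^N$ into the blocks $\mathcal B_t=\{(t-1)K+1,\dots,tK\}$. With the conventions $z_0=b_0=+\infty$, define
\begin{gather*}
s_j=z_j-1+\min\{(z_{j-1}-1)_+,4\},\qquad b_t=(s_{tK}-10)_+,\\
X_t(z)=\min\Big\{b_{t-1},\ 1+\frac1{10K}\sum_{j\in\mathcal B_t}\min\{(s_j)_+,10\}+b_t\Big\},\\
\chi(z)=\|(-z-\mathbf 1)_+\|-\Phi(X(z)).
\end{gather*}
The map $X$ is nonnegative, nondecreasing and piecewise affine. It is $3$-Lipschitz, because $z\mapsto s$ is $2$-Lipschitz and $s\mapsto X$ is $\sqrt{1+1.1^2}$-Lipschitz. Thus $\chi$ is $3001$-Lipschitz. Moreover $-B\le\chi(z)\le\|z\|$, and $\chi\le0$ on $[-1,1]^N$. Let $\gamma=1/(1260K)$.

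\begin{Lem}\label{lem-chain}
There are a null set $\mathcal Z\subset\R^N$, outside which $\chi$ is differentiable, and an absolute constant $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item On the set where $|z_i|<1$ for all $i\ge j$, the function $\chi$ does not depend on $z_{j+1},\dots,z_N$ and is $100/K$-Lipschitz in $z_j$.
\item Let $\bar z\in\R^N$, and let $\zeta$ belong to the closed convex hull of $\{\nabla\chi(z):z\notin\mathcal Z,\ \|z-\bar z\|\le10^{-4}\}$. Then $\ip\zeta{\bar z}\ge-C_1B$. If $\bar z_N\le1$, then also $\|\zeta\|\ge\gamma$.
\end{enumerate}
\end{Lem}

\begin{proof}
1. On this set, $s_i=z_i-1<0$ for $i>j$, and $s_j<4$. The coordinate $z_j$ thus affects a single $X_t$, with slope at most $1/(10K)$, and the later coordinates have no effect.

2. Outside a null set, $X$ is affine near $z$ and both terms of $\chi$ are differentiable at $z$. A component of $X$ that vanishes at such a point vanishes nearby. Take a configuration $(X(z),Y,w,g)$. If $\rho>0$, the function $\Psi(Y)+\Lambda\|X(\cdot)-Y\|$ is smooth near $z$ and touches $\Phi\circ X$ from above at $z$. If $\rho=0$, the same is true of $\sum_t(w_th_t(X(\cdot))+\pi_t)$. In both cases,
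\begin{equation}\label{eq-grad}
-\nabla\chi(z)=\frac{\nu}{\|\nu\|}+\sum_tg_t\nabla X_t(z),\qquad\nu=(-z-\mathbf 1)_+,
\end{equation}
with $0/0=0$. All terms on the right are nonnegative vectors.

Each affine piece of $X_t$ has constant term at least $-12$, so $\ip{\nabla X_t(z)}z\le X_t(z)+12$. Also $\ip\nu z\le0$. By~\eqref{eq-g2}, $\ip{\nabla\chi(z)}{\bar z}\ge-B-12\Lambda\sqrt T-1$, which proves the first claim.

Now assume that $\bar z_N\le1$, and let bars denote values at $\bar z$. If some $\bar z_j<-2$, then $\|\bar\nu\|>1$ and~\eqref{eq-grad} gives $\ip{-\nabla\chi(z)}{\bar\nu/\|\bar\nu\|}\ge1/2$ throughout the ball, so $\|\zeta\|\ge1/2$. It may therefore be assumed that $\bar z_j\ge-2$ for all $j$.

Observe that $\bar X_1\ge1$ and $\bar X_T\le2$. Moreover, $\bar X_t\ge3$ implies $\bar b_t\ge1$ and hence $\bar X_{t+1}\ge1$. The last index $t_0$ with $h_{t_0}(\bar X)\ge1$ thus has $\bar X_{t_0}<3$ and $h_{t_0}(\bar X)\le4$. Proposition~\ref{prop-dir} provides vectors $v$ and $v'$. It covers the whole ball because $X$ is $3$-Lipschitz.

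Let $j_t$ be the first $j\in\mathcal B_t$ with $\bar s_j<9$, or $j_t=tK$ if there is none. Let $\omega^t=e_{(t-1)K}+e_{j_t}+e_{tK}$, where the $e_j$ are the coordinate vectors and $e_0=0$. We claim that, in the ball,
\begin{equation}\label{eq-rate}
\ip{\nabla X_t(z)}{\omega^t}\ge\frac1{10K}\quad\text{if }X_t(z)>0,\qquad
\ip{\nabla X_t(z)}{\omega^t}\ge1\quad\text{if }X_t(z)>2 .
\end{equation}
Suppose that $X_t(z)>0$. For $t>1$, the first argument $b_{t-1}$ of the minimum is positive and increases along $\omega^t$ at rate at least $1$. If $X_t(z)>2$, the same holds for $b_t$, which gives the second bound.

For the first bound, the index $i=j_t-1$ is either $0$ or satisfies $\bar s_i\ge9$. Indeed, this follows from the choice of $j_t$ if $i\in\mathcal B_t$, and from $b_{t-1}>0$ otherwise. Hence $\bar z_i\ge6$, so $\bar s_{j_t}\ge1$ and $s_{j_t}>0$. If $s_{j_t}<10$, the term of index $j_t$ in the sum increases at rate at least $1$. Otherwise $j_t=tK$, and $b_t$ increases at rate at least $1$. This proves~\eqref{eq-rate}.

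The vector $\omega=\sum_t(v_t+v'_t)\omega^t\ge0$ depends only on $\bar z$, and $\|\omega\|\le3\|v+v'\|\le9$. By~\eqref{eq-g2}, \eqref{eq-grad}, \eqref{eq-rate} and Proposition~\ref{prop-dir},
\[
\ip{-\nabla\chi(z)}\omega\ge\ip gv+\frac{\ip g{v'}}{10K}\ge\frac1{140K}.
\]
The same inequality holds for $-\zeta$, and so $\|\zeta\|\ge\gamma$.
\end{proof}

\subsection{Hiding the chain}

The chain is now placed along random directions, with a radial term that makes distant queries useless. Let $R=48C_1B/\gamma$ and $\delta_0=10^{-5}$. Let $H$ be the convolution of
\[
(z,\ell)\in\R^{N+1}\ \mapsto\ \max\{\chi(z),\,2\ell-R\}
\]
with a smooth symmetric density supported in the ball of radius $\delta_0$. Fix $N$ mutually orthogonal subspaces of $\R^n$ of dimension $d=\lfloor n/N\rfloor$. Let $u_j$ be uniform on the unit sphere of the $j$th subspace, independently over $j$, and let $U$ have columns $u_j$. Define
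\[
f(x):=H(U^\top x,\|x\|).
\]
Since $H$ does not depend on $\ell$ for small $\ell$, the function $f$ is smooth. It is $3001$-Lipschitz and $f(0)-\inf f\le B$. For $\|x\|\ge R+1$, we have $H=2\ell-R$ near $(U^\top x,\|x\|)$. By Lemma~\ref{lem-chain}.1, on the set where $|z_i|<3/4$ for all $i\ge j$,
\begin{equation}\label{eq-zero}
H\text{ does not depend on }z_{j+1},\dots,z_N,\qquad|\partial_jH|\le100/K .
\end{equation}

\begin{Lem}\label{lem-embed}
If $\ip{u_N}{\bar x}\le1$ or $\|\bar x\|\ge R+2$, then $\mu_{\delta_0}(\bar x)\ge\gamma/12$.
\end{Lem}

\begin{proof}
Every element of $\partial_{\delta_0}f(\bar x)$ has the form $(1-\lambda)U\zeta+\lambda y$ with $\lambda\in[0,1]$. Here $\zeta$ is as in Lemma~\ref{lem-chain}.2 with $\bar z=U^\top\bar x$, and $y$ is an average of vectors $2x/\|x\|$ with $\|x-\bar x\|\le\delta_0$. Since $\chi\ge-B$, the weight $\lambda$ can be positive only if $\|\bar x\|\ge R/4$, and then $\ip y{\bar x}\ge\|\bar x\|$.

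If $\|\bar x\|\ge R+2$, then $\lambda=1$ and the norm is at least $1$. Otherwise $\|\zeta\|\ge\gamma$. If $\lambda\le\gamma/6$, the norm is at least $\gamma-3\lambda\ge\gamma/2$. If $\lambda>\gamma/6$, the inner product with $\bar x/\|\bar x\|$ is at least $\gamma/6-4C_1B/R=\gamma/12$.
\end{proof}

The oracle uses the Bernoulli noise of \cite{arjevani}. Let $j(x)$ be the least $j\le N+1$ such that $|\ip{u_i}x|\le1/2$ for all $i\ge j$. Let $\xi\in\{0,1\}$ have mean $K^{-2}$, and set
\[
G(x,\xi)=\nabla f(x)+(K^2\xi-1)\,\partial_{j(x)}H(U^\top x,\|x\|)\,u_{j(x)},
\]
with no second term if $j(x)=N+1$. This oracle is unbiased. By~\eqref{eq-zero}, $\E\|G\|^2\le3001^2+100^2\le3003^2$.

\begin{Lem}\label{lem-hide}
In each of the following situations, a randomized algorithm returns a point with $\mu_{\delta_0}<\gamma/12$ with probability at most $1/4$, where the probability includes the choice of $U$.
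\begin{enumerate}
\item[(i)] Each call returns $f(x)$ and $G(x,\xi)$, the expected number of calls is at most $NK^2/100$, and $d\ge800N^2K^2(R+2)^2$.
\item[(ii)] There are at most $N-1$ rounds, each returns $f$ and $\nabla f$ at $q$ points, and $d\ge8(R+2)^2\ln(8N^2q)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Say that $x$ \emph{misses} $u_i$ if $|\ip{u_i}x|\le\|x\|/(2R+4)$. By Lemma~\ref{lem-embed}, an output that misses $u_N$ has $\mu_{\delta_0}\ge\gamma/12$.

(i) Stop the algorithm after $Q=\lfloor NK^2/10\rfloor$ calls. By Markov's inequality, this changes the run with probability at most $1/10$. After padding, let $x^1,\dots,x^Q$ be the queries and $x^{Q+1}$ the output. Let $S_k=\xi^1+\dots+\xi^k$, so that $\mathbb P(S_Q\ge N)\le1/10$.

The vector $G(x^k,\xi^k)$ is a combination of $x^k$ and the $u_i$, with coefficients determined by $U^\top x^k$, $\|x^k\|$ and $\xi^k$. Consider a simulated run in which the terms with $i>S_k$ are deleted from the $k$th answer. Let $\mathcal E$ be the event that, in this run, $x^k$ misses $u_i$ for all $k\le Q+1$ and $i>S_{k-1}$.

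On $\mathcal E$, each query has $\|x^k\|\ge R+2$ or $j(x^k)\le S_{k-1}+1$. In the first case all coefficients of the $u_i$ vanish. In the second, they vanish for $i>j(x^k)$ by~\eqref{eq-zero}, and for $i=j(x^k)$ when $\xi^k=0$. The deleted terms are therefore zero, and the simulated and true runs coincide.

To bound the probability that $\mathcal E$ fails, fix $i$ and condition on all randomness except $u_i$. The simulated points $x^k$ with $S_{k-1}<i$ depend on $u_i$ only through its inner products with earlier points. Project these points onto the $i$th subspace, orthonormalize them in order, and complete the result to $Q+1$ orthonormal vectors. Given its earlier coordinates in this system, the remainder of $u_i$ is uniform on a sphere of the orthogonal complement. These coordinates thus have the law of the first $Q+1$ coordinates of a uniform unit vector, and their squares have expected sum $(Q+1)/d$. Markov's inequality and a union bound give
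\[
\mathbb P(\mathcal E^c)\le N(2R+4)^2(Q+1)/d\le1/100 .
\]
On $\mathcal E\cap\{S_Q<N\}$ the output misses $u_N$. The success probability is at most $0.21$.

(ii) In the simulated run, answer round $k$ with the function obtained from $f$ by replacing $u_{k+1},\dots,u_N$ by zero. Regard the output as a point of round $N$. The points of round $k$ are independent of $u_k,\dots,u_N$. By concentration on the sphere, each of them fails to miss a given one of these vectors with probability at most $2\exp(-d/(8(R+2)^2))$. There are at most $N^2q$ such pairs, so with probability at least $3/4$ there is no failure. In that case the two runs coincide, by~\eqref{eq-zero} and the form of $H$ at distant points, and the output misses $u_N$.
\end{proof}

\subsection{The lower bound}

\begin{Th}\label{th-lower}
There are absolute constants $c,C>0$ such that the following holds whenever $0<\epsilon\le cL$ and $D\ge C$. Let
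\[
M=\frac{\Delta}{\delta\epsilon}\exp\Big(-C\frac\epsilon L\sqrt{\ln D}\Big).
\]
\begin{enumerate}
\item[(i)] Let $n\ge C(\Delta/(\delta\epsilon))^7$. Suppose that a randomized algorithm makes at most $cML^2/\epsilon^2$ calls in expectation on every instance satisfying Assumptions~\ref{a1} and~\ref{a2}.b. Then, on one such instance, it returns a $(\delta,\epsilon)$-stationary point with probability at most $1/4$. This holds even if each call also returns the exact value $f(x)$.
\item[(ii)] Let $n\ge C(\Delta/(\delta\epsilon))^3\ln(q\Delta/(\delta\epsilon))$. Suppose that a randomized algorithm uses at most $cM$ rounds, each evaluating $f$ and $\nabla f$ exactly at $q\ge1$ points. Then, on some smooth function satisfying Assumption~\ref{a1}, it returns a $(\delta,\epsilon)$-stationary point with probability at most $1/4$.
\end{enumerate}
\end{Th}

\begin{proof}
Take $x^0=0$ and
\[
K=\Big\lfloor\frac{L}{10^8\epsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac D{500}\exp\Big(-\frac{\sqrt{\ln D}}K\Big)\Big\rfloor .
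\]
Both are at least $1$ for suitable $c$ and $C$. Replace $f$ by
\[
x\mapsto\frac{L\delta}{3003\,\delta_0}\,f\Big(\frac{\delta_0x}\delta\Big),
\]
and rescale $G$ accordingly. The new function is $L$-Lipschitz, and its oracle has second moment at most $L^2$. Since $T\le D$, we have $Te^m\le eD/500$, so its gap is at most $167L\delta Te^m\le\Delta$.

The radius $\delta_0$ becomes $\delta$, and the threshold $\gamma/12$ becomes $L/(12\cdot1260\cdot3003\,K)>\epsilon$. Moreover $K=\Theta(L/\epsilon)$, and $N=TK=\Omega(M)$ when $C\ge2\cdot10^8$. Each of $N$, $K$ and $R$ is $O(\Delta/(\delta\epsilon))$, so the conditions on $d$ in Lemma~\ref{lem-hide} hold for large $C$. Both claims follow from that lemma by averaging over $U$.
\end{proof}

\subsection{Summary of complexity guarantees}

Let $\mathcal Q$ denote the dimension-free complexity under Assumptions~\ref{a1} and~\ref{a2}.b. It is the infimum of the numbers $Q$ such that, in every dimension, some randomized algorithm makes at most $Q$ calls in expectation and returns a $(\delta,\epsilon)$-stationary point with probability at least $1/2$, on every instance.

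\begin{Cor}\label{cor-main}
There are absolute constants $c,C>0$ such that, whenever $0<\epsilon\le cL$ and $D\ge C$,
\[
c\,\frac{\Delta L^2}{\delta\epsilon^3}\exp\Big(-C\frac\epsilon L\sqrt{\ln D}\Big)\ \le\ \mathcal Q\ \le\ C\,\frac{\Delta L^2}{\delta\epsilon^3}\exp\Big(-c\frac\epsilon L\sqrt{\ln D}\Big).
\]
\end{Cor}

\begin{proof}
The lower bound is Theorem~\ref{th-lower}(i). The upper bound follows from Theorem~\ref{th-upper} with accuracy $\epsilon/2$ and Markov's inequality.
\end{proof}

In this range, the classical rate $\Delta L^2\delta^{-1}\epsilon^{-3}$ is thus optimal up to a constant exactly when $\ln D=O(L^2/\epsilon^2)$. Table~\ref{tab-rates} compares the bounds at fixed accuracy.

\begin{table}[ht]
\centering\small
\caption{Dependence on $D=\Delta/(L\delta)\to\infty$ for a fixed small $\epsilon/L$. The constants depend on $\epsilon/L$, and the lower bounds require a sufficiently large dimension.}\label{tab-rates}
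\begin{tabular}{|l|l|l|}
\hline
Source & Quantity counted & Bound\\\hline
\cite{cmo} & stochastic gradients & $O(D)$ and $\Omega(1)$\\
\cite{korn} & exact gradients & $\Omega(1)$\\
\cite{ks} and \cite{xia} & blackbox evaluations & $O(nD)$ and $\Omega(n\ln D)$\\\hline
Theorem~\ref{th-upper} & blackbox evaluations & $nD\,e^{-\Omega(\sqrt{\ln D})}$\\
Theorems~\ref{th-upper} and~\ref{th-lower} & stochastic or exact gradients & $D\,e^{-\Theta(\sqrt{\ln D})}$\\\hline
\end{tabular}
\end{table}

Two remarks concern sequential blackbox methods. First, $\|\nabla f^\beta(x)\|\le\epsilon$ implies $\mu_\beta(x)\le\epsilon$ for the uniform kernel. Theorem~\ref{th-lower}(ii) therefore bounds from below the number of iterations needed to solve the subproblem of parameter $\beta$, whatever subproblems are solved before it. The bound holds for a noiseless blackbox and, in high dimension, for mini-batches of any size polynomial in $n$. Second, averaging $n$ blackbox estimates gives $\sigma^2\le3L^2$. The RPM algorithm then attains the same form of dependence on $\beta$, for the measure $\mu_\beta$, with $2n$ evaluations per iteration.

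\section{Concluding remarks}\label{sec-end}

Under Lipschitz continuity alone and in high dimension, the best possible saving over the classical stochastic rate is a factor $\exp(\Theta(\frac\epsilon L\sqrt{\ln D}))$. Random pattern moves achieve it, and the chain built from $\Phi$ shows that no randomized algorithm achieves more. The result concerns asymptotic complexity. The constants were not optimized, the saving is bounded unless $\ln D$ is large compared with $(L/\epsilon)^2$, and no practical speedup is claimed.

Several questions are not settled here. The lower bound needs a dimension polynomial in $\Delta/(\delta\epsilon)$. It does not show that the factor $n$ in the number of blackbox evaluations is necessary for all radii. For exact gradients it determines the dependence on $\delta$ at fixed accuracy, but not the power of $\epsilon$. Finally, no lower bound matching the Gaussian estimate of Corollary~\ref{cor-gauss} is proved.

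\end{document}
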